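# Beyond Independence: Linear Programs for Learning Mixtures of Heavy-Tailed Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the task of learning a mixture of $T$ heavy-tailed distributions on $\mathbf R^n$ from unlabeled samples. Chaudhuri and Rao gave a polynomial-time algorithm for components whose coordinates are independent, symmetric, and of $\frac34$-radius at most $R$. It needs the medians to be at effective distance $R\sqrt T$, times a factor that grows with the dimension and with the imbalance of the weights.

We show that independence is unnecessary. It is enough that each coordinate be symmetric and of bounded radius given the coordinates before it, in an unknown order that may differ between components. In this larger class we also reduce the separation. For every integer $t\ge1$, effective distance $O(RT^{1/t}\sqrt{t+\log(1/\delta)})$ suffices to decide, with error $\delta$ and in time $(nT/\delta)^{O(t)}$, whether two samples have the same source. The separation does not depend on the dimension, and neither bound depends on the weights. We use this test to cluster samples and to estimate the medians.

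Our main tool is an embedding of pairs of samples, after which the test is a single linear program.

## 1 Introduction

Mixture models are a standard way to make clustering precise. There are $T$ unknown distributions $D_1,\dots,D_T$ on $\mathbf R^n$, and each sample comes from $D_i$ with probability $w_i$. The learner must group the samples by source and locate the sources.

This requires a separation condition. When the components have heavy tails, means and variances may not exist, so Dasgupta, Hopcroft, Kleinberg and Sandler [DHKS05] measured separation by medians and radii. Their algorithms take exponential time. Chaudhuri and Rao [CR08b] obtained polynomial time by embedding each sample into a Hamming cube and applying a spectral method. They need separation of order $R\sqrt{T\log(nT/(w_{\min}\delta))}$.

Both papers assume that the coordinates of each component are independent. This excludes a common source of heavy tails, namely a random scale shared between coordinates, as in multivariate $t$ distributions, stochastic volatility and bursts of noise. A shared scale moves many bits of an embedded sample together. The variance within a component then grows with the dimension, and so does the separation required by the spectral analysis.

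In this paper we remove the independence assumption. We ask only that the other two hypotheses of [CR08b], symmetry and bounded radius, hold for each coordinate conditionally on the earlier ones. For product distributions these are exactly the original hypotheses. We also replace the factor $\sqrt T$ in the separation by $T^{1/t}$, in polynomial time for each fixed $t$. With $t=\lceil\log T\rceil$, separation $O(R\sqrt{\log(T/\delta)})$ suffices in quasi-polynomial time.

### Our Techniques

We embed the difference of two samples, using odd step functions of its coordinates. If the samples have the same source, such functions are martingale differences, however the magnitudes depend on one another. Every product of them over distinct coordinates therefore has mean exactly zero.

Our algorithm takes a list of pairs and finds the largest fractional sublist on which all such products of degree $2t$ nearly vanish. This is a linear program, and the same-source pairs form a feasible solution. We show that every optimal solution is close to this one by constructing a combination of the constraints that is small on most same-source pairs and large on most other pairs. Because the moments vanish exactly, the error is governed by a sub-Gaussian tail. This is why $\delta$ enters the separation only through its logarithm, and the weights not at all.

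## 2 Related Work

### Heavy-Tailed Mixtures

The closest work is [CR08b], from which we take the effective distance and the plan of embedding into a bounded space. Its Theorem 3 requires effective distance
$$\Omega\Big(R\sqrt{T\log\Lambda}+R\sqrt{T\log(nT/\delta)}\Big),\qquad \Lambda=\Theta(T\sqrt n\log^2n/w_{\min}).$$
Its Theorem 2 has $R(w_i^{-1/2}+w_j^{-1/2})$ in place of the first term. The first algorithm of [DHKS05] needs separation of order $\sqrt{T/\delta}$ times the half-radius, and time exponential in $n$. All of these results are for product distributions.

Kalavasis, Kothari, Li and Zampetakis [KKLZ26] learn certain heavy-tailed mixtures with no separation requirement. Their heavy-tailed components are translates of one known distribution whose characteristic function decays slowly. Our components are unknown and need not share a shape.

Novikov, Steurer and Tiegel [NST23] robustly estimate the location of a single distribution with independent signs and dependent magnitudes. The observation that Huber's clipping function [Hub64] tames such distributions is central to their work, and we use it too. Conditionally symmetric sequences are classical in martingale theory [dlP99].

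### Other Mixture Models

Spectral algorithms for light-tailed mixtures [VW02, AM05, KSV05] need separation polynomial in $T$ or $1/w_{\min}$. Higher moments reduce this to about $\sqrt t\,w_{\min}^{-O(1/t)}$ for Gaussians and related families [DKS18, HL18, KSS18], and for all sub-Gaussian components [DHPT24]. For *balanced product* mixtures, a separation $T^{\epsilon}$ is therefore within reach of these tools combined with the embedding of [CR08b]. That route needs independence, and its separation is polynomial in $1/w_{\min}$. Liu and Li [LL22] reach polylogarithmic separation in polynomial time for spherical Gaussians, and for translates of one Poincaré distribution that can be sampled.

Two further ideas that we use come from this literature. Diakonikolas, Kane, Karmalkar, Pensia and Pittas [DKKPP22] eliminate an unknown mean by filtering differences of pairs, using sum-of-squares upper bounds on moments. Chaudhuri and Rao [CR08a] obtain logarithmic dependence on the weights by using only correlations between distinct coordinates. Linear programs over low-degree polynomials have also been used for outlier removal in supervised learning [KSV25].

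## 3 A Summary of our Results

We first fix the model.

**Conditional Symmetry and Radius.** Each component $D_i$ has a median $m_i\in\mathbf R^n$, radii $R_i^1,\dots,R_i^n>0$, and its own ordering of the coordinates. Let $0<\beta\le1$ and $X\sim D_i$. We assume that for every $f$, almost surely, conditioned on the coordinates that precede $f$:

1. $X^f-m_i^f$ is symmetric about $0$;
2. $|X^f-m_i^f|\le R_i^f$ with probability at least $\beta$.

The setting of [CR08b] is the special case of independent coordinates, $\beta=\frac34$ and $R_i^f=R$. We also consider replacing (2) by a property that involves no conditioning:

(2′) $\Pr[|X^f-m_i^f|>R_i^f]\le\eta$ for every $f$.

**Effective Distance.** We measure separation by
$$\Delta_{ij}=\Bigg(\sum_{f=1}^n\min\bigg(1,\frac{(m_i^f-m_j^f)^2}{(R_i^f+R_j^f)^2}\bigg)\Bigg)^{1/2}\le\sqrt n .$$
The effective distance of [CR08b] is $d_R(x,y)=(\sum_f\min(R^2,(x^f-y^f)^2))^{1/2}$. When all radii equal $R$, we have $\Delta_{ij}\ge d_R(m_i,m_j)/2R$.

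**Notation.** We assume $T\ge2$. Logarithms are natural, $\|\cdot\|$ is the Euclidean norm, and $\psi(y)=\max(-1,\min(1,y))$. Arithmetic on sample coordinates has unit cost. For an integer $t\ge1$ and $0<\delta\le\frac12$, put
$$\tau=\sqrt{32t+2\log(1/\delta)},\qquad \Delta_*=40\beta^{-2}T^{1/t}\tau,\qquad q=\lceil 50T^2n/\delta\rceil .$$

**Random Pair.** A random pair consists of two independent samples $X,Y$ from the mixture. We write $I,J$ for their sources and $V=X-Y$. The *cost* of the pair is $\omega=1$ if $I=J$, and $\omega=\Delta_{IJ}/\Delta_*$ otherwise.

### 3.1 Our Results

Our embedding is a random map $\Psi:\mathbf R^n\to\{-1,0,1\}^{nq}$ with coordinates $\Psi^{f,k}$, for $f\le n$ and $k\le q$. A *monomial* is a product of $2t$ of these coordinates with distinct values of $f$.

**Theorem 1** *Suppose every component has properties (1) and (2), and $\Delta_{ij}\ge\Delta_*$ for all $i\ne j$. For every value of $\Psi$ and every monomial $M$, we have $\mathbf E[M(V)\mathbf 1\{I=J\}]=0$. Moreover, there is a linear combination $h$ of monomials, depending on $\Psi$ and on the mixture, such that:*

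*(a) $h\ge-1$ everywhere, and the absolute values of its coefficients sum to at most $n^t/200$;*

*(b) $\mathbf E[(h(V)-1)_+\mathbf 1\{I=J\}]\le\delta/100$;*

*(c) $\mathbf E[\omega\,\mathbf 1\{I\ne J,\ h(V)<2\omega\}]\le\delta/50$.*

*The expectations in (b) and (c) are over $\Psi$ and an independent random pair. If (2′) replaces (2), the same holds with $\beta=\frac12$, with all costs set to $1$, and with $3\eta$ added to the bound in (c).*

The algorithm never computes $h$. Its existence yields our main result.

**Theorem 2** *Suppose every component has properties (1) and (2), and for all $i\neq j$,*
$$\Delta_{ij}\ \ge\ \Delta_*=\Theta\Big(\beta^{-2}\,T^{1/t}\sqrt{t+\log(1/\delta)}\Big).$$
*Given a random pair, Algorithm PAIR-LP decides whether $I=J$ with error probability at most $\delta$. In fact, $\mathbf E[\omega\mathbf 1\{\text{error}\}]\le\delta$. The algorithm draws $O(tn^{2t}\delta^{-2}\log(nT/\delta))$ further unlabeled samples and runs in time $(nT/\delta)^{O(t)}$. It needs to know only $t$, $\delta$ and $T$.*

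*If (2′) replaces (2) and we set $\beta=\frac12$, the error probability is at most $\delta+36\eta$.*

To cluster $N$ samples under (1) and (2), run the test on every pair with error $\delta/N^2$. The partition is exactly right with probability $1-\delta$, at separation $O(\beta^{-2}T^{1/t}\sqrt{t+\log(N/\delta)})$, whatever the weights.

If a common radius is known, as in [CR08b], we can also learn the medians.

**Theorem 3** *Suppose every component has properties (1) and (2) with all radii equal to $R$. Let $T$, $R$, $\beta$ and a positive number $w\le w_{\min}$ be known, and let $0<\epsilon\le1$. There is an absolute constant $c_1$ such that, if*
$$\Delta_{ij}\ge c_1\beta^{-2}T^{1/t}\sqrt{t+\log\frac1{w\beta\epsilon}}\qquad\text{for all }i\ne j,$$
*then with probability $1-\delta$, Algorithm LP-MEDIANS finds points with $\|\hat m_i-m_i\|\le\epsilon R$ for all $i$, up to relabeling. It runs in time $(n/(w\beta\epsilon))^{O(t)}\log^2(2/\delta)$. Given such points, it misclassifies a fresh sample from $D_i$ with probability at most $2\sum_{j\ne i}\exp(-\beta^2\Delta_{ij}^2/2048)$.*

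To compare with [CR08b], take $\beta=\frac34$, $\epsilon=1$ and a set of $s=(n/w_{\min})^{O(t)}\log(2/\delta)$ samples. Train on each half, classify the other half, and match the two lists of medians by proximity. With probability $1-\delta$, all $s$ samples are clustered correctly provided
$$d_R(m_i,m_j)\ge c_2R\Big(T^{1/t}\sqrt{t+\log(1/w_{\min})}+\sqrt{\log(s/\delta)}\Big)$$
for an absolute constant $c_2$. Thus $t=2$ already gives the guarantee of Theorem 3 of [CR08b] without independence, and every larger $t$ improves its exponent of $T$.

### 3.2 Discussions

**Dependence.** Let $X^f=m^f+\lambda^f\xi^f$, where the $\xi^f$ are independent standard Cauchy variables. Let $\lambda^f\in[0,1]$ be any function of the earlier coordinates and of hidden variables independent of $\xi$. Then (1) and (2) hold with radius $1$ and $\beta=\frac12$. Properties (1) and (2′) also allow unbounded scales, such as multivariate $t$ distributions with diagonal scatter and GARCH sequences with symmetric innovations. Under (2′) an error of order $\eta$ is unavoidable, since an $\eta$ fraction of the samples may be drowned in noise.

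The following example shows that the larger class does not reduce to the old one. Split the coordinates into $\sqrt n$ equal blocks. By a fair coin, let each block be either zero or uniform on $\{\pm R\}^{\sqrt n}$. This distribution has properties (1) and (2), but writing it as a mixture of product distributions takes $2^{\sqrt n}$ components. Now apply the embedding of [CR08b], with $q'$ bits per coordinate. In expectation, a constant fraction of a block's bits are fixed in one state and unbiased in the other. The directional variance is then $\Omega(q'\sqrt n)$, whereas Lemma 11 of that paper gives $O(q')$ for products.

**Separation.** For two equally weighted unit Gaussians at distance $\Delta\geq1$, any pair test errs with probability $e^{-O(\Delta^2)}$, even if it knows the parameters and the source of one sample. So separation $\Omega(\sqrt{\log(1/\delta)})$ is necessary. For constant $\beta$, Theorem 2 matches this in polynomial time when $T$ is fixed, and in quasi-polynomial time whenever $\delta\le1/T$.

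**Limitations.** We do not obtain separation $\sqrt{\log T}$ in time polynomial in $T$. Our sample size, though polynomial, exceeds the $\tilde O(n^{3/2}T/w_{\min})$ of Theorem 2 in [CR08b].

## 4 Embedding Pairs of Samples into the Ternary Cube

In this section we define $\Psi$ and prove Theorem 1. Draw $q$ independent random pairs with differences $V_1,\dots,V_q$, and set
$$r^{f,k}=|V_k^f|,\qquad \Psi^{f,k}(v)=\operatorname{sgn}(v^f)\,\mathbf 1\{|v^f|\ge r^{f,k}\},$$
where $\operatorname{sgn}(0)=0$. The cutting points $r^{f,k}$ come from the data, so no radius needs to be known.

We use the Azuma–Hoeffding inequality in the following form. Suppose $Z$ is a sum of martingale differences, and given the past, the $f$-th difference lies in an interval of length $2|u^f|$. Then $\mathbf Ee^{\lambda Z}\le e^{\lambda^2\|u\|^2/2}$ for all real $\lambda$, and $\Pr[Z\le-y]\le e^{-y^2/(2\|u\|^2)}$ for $y>0$.

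### 4.1 Pairs from the Same Distribution

**Lemma 4** *Let $D_i$ have property (1), and let $X,Y\sim D_i$ be independent. Let $U$ be either $X-Y$ or $X-m_i$, and let $g^1,\dots,g^n:\mathbf R\to[-1,1]$ be odd and measurable. Then for every nonempty set $S$ of coordinates, every $u\in\mathbf R^n$ and every real $\lambda$,*
$$\mathbf E\prod_{f\in S}g^f(U^f)=0,\qquad \mathbf E\exp\Big(\lambda\sum_fu^fg^f(U^f)\Big)\le e^{\lambda^2\|u\|^2/2}.$$

**Proof:** Reveal the coordinates of $X$ and $Y$ together, in the order of $D_i$. Given the past, $X^f-m_i^f$ and $Y^f-m_i^f$ are independent and symmetric, although their laws may differ. Hence $U^f$ is conditionally symmetric, and $g^f(U^f)$ has conditional mean zero. The first claim follows by conditioning on everything before the last element of $S$. The second is Azuma–Hoeffding. □

### 4.2 Pairs from Different Distributions

For $i<j$, let $\rho^f=R_i^f+R_j^f$ and define
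$$u_{ij}^f=\frac1{\Delta_{ij}}\,\psi\bigg(\frac{m_i^f-m_j^f}{\rho^f}\bigg),\qquad g_{ij}^f(y)=\psi\Big(\frac y{2\rho^f}\Big),\qquad \sigma_{ij}(v)=\sum_fu_{ij}^f\,g_{ij}^f(v^f).$$
Then $\|u_{ij}\|=1$ and $|u_{ij}^f|\le1/\Delta_{ij}$. We call the odd function $\sigma_{ij}$ a *score*. We show that it is large on pairs from $D_i$ and $D_j$, and that it is nearly linear in $\Psi$.

**Lemma 5** *Let $X\sim D_i$ and $Y\sim D_j$ be independent. Under (1) and (2),*
$$\Pr\big[\sigma_{ij}(X-Y)<\beta^2\Delta_{ij}/4\big]\le2\exp(-\beta^4\Delta_{ij}^2/128).$$
*Under (1) and (2′), the same holds with $\beta=\frac12$ and with $3\eta$ added on the right.*

**Proof:** We drop the subscripts $ij$. Let $P^f$ be the conditional law of $X^f$ given its predecessors in the order of $D_i$. Let $Q^f$ be that of $Y^f$ in the order of $D_j$. Put $A=\sigma(X-Y)$ and
$$B=\sum_fu^f\!\int g^f(x-Y^f)\,dP^f(x),\qquad C=\sum_fu^f\!\iint g^f(x-y)\,dP^f(x)\,dQ^f(y).$$
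Given $Y$, the quantity $A-B$ is a sum of martingale differences in the order of $D_i$. Given $X$, the quantity $B-C$ is such a sum in the order of $D_j$. In both, the $f$-th difference lies conditionally in an interval of length $2|u^f|$. So each sum is below $-\beta^2\Delta/8$ with probability at most $\exp(-\beta^4\Delta^2/128)$. It remains to show that $C\ge\beta^2\Delta/2$.

Let $p^f$ be the $P^f$-mass of $[m_i^f-R_i^f,m_i^f+R_i^f]$ times the $Q^f$-mass of $[m_j^f-R_j^f,m_j^f+R_j^f]$. Write $z=m_i^f-m_j^f$. Under $P^f\times Q^f$ we have $x-y=z+\xi$, where $\xi$ is symmetric and $|\xi|\le\rho^f$ with probability at least $p^f$. As $g^f$ is odd,
$$\mathbf E_\xi\, g^f(z+\xi)=\tfrac12\mathbf E_\xi\big[g^f(\xi+z)-g^f(\xi-z)\big].$$
Suppose $z\ge0$. The bracket is always nonnegative, and when $|\xi|\le\rho^f$ it is at least $\min(z,\rho^f)/\rho^f=\Delta u^f$. For $z<0$, both the bracket and $u^f$ change sign. Therefore
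$$C\ge\frac\Delta2\sum_f(u^f)^2p^f .$$

Under (2), every $p^f\ge\beta^2$, and we are done. Under (2′), $\mathbf E[1-p^f]\le2\eta$. By Markov's inequality, $\sum_f(u^f)^2p^f<\frac14$ then has probability at most $8\eta/3\le3\eta$. □

Next we round each $g^f_{ij}$ to the cutting points:
$$\tilde g_{ij}^f(y)=\operatorname{sgn}(y)\max\big(\{0\}\cup\{g_{ij}^f(r^{f,k}):r^{f,k}\le|y|\}\big),\qquad \tilde\sigma_{ij}(v)=\sum_fu_{ij}^f\,\tilde g_{ij}^f(v^f).$$
The functions $\tilde g_{ij}^f$ are odd and take values in $[-1,1]$.

**Lemma 6** *Each $\tilde g_{ij}^f(v^f)$ is a linear combination of $\Psi^{f,1}(v),\dots,\Psi^{f,q}(v)$ with nonnegative coefficients of sum at most $1$. For a random pair independent of $\Psi$,*
$$\mathbf E|\sigma_{ij}(V)-\tilde\sigma_{ij}(V)|\le\sqrt n/q .$$

**Proof:** Sort the cutting points of coordinate $f$. The coefficients are the successive increments of $g_{ij}^f$ along them, starting from $g_{ij}^f(0)=0$.

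For the second claim, consider the $q+1$ i.i.d. numbers $|V^f|,r^{f,1},\dots,r^{f,q}$. Define the *gap* of one of them as its $g^f_{ij}$-value minus the $g^f_{ij}$-value of the largest other number not exceeding it, subtracting $0$ if there is none. The gaps sum to at most $1$, so by exchangeability each has mean at most $1/(q+1)$. The gap of $|V^f|$ equals $|g_{ij}^f(V^f)-\tilde g_{ij}^f(V^f)|$. Finally, $\sum_f|u_{ij}^f|\le\sqrt n$. □

### 4.3 Combining the Scores

The sum of the $2t$-th powers of the scores would separate the two kinds of pairs. However, it contains repeated coordinates, whose moments we do not know. We therefore keep only the terms with distinct coordinates. For $b\in\mathbf R^n$, let
$$H_k(b)=k!\sum_{|S|=k}\ \prod_{f\in S}b^f,\qquad H_0(b)=1 .$$
The next lemma shows that $H_k(b)$ behaves like $(\sum_fb^f)^k$. Upper bounds like part (i) are known [GY20], and we include a proof for completeness.

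**Lemma 7** *Let $d\ge2$ be even. Let $\|b\|\le1$ and $\max_f|b^f|\le1/\sqrt d$, and put $\sigma=\sum_fb^f$.*

*(i) For every $y\ge\max(|\sigma|,4\sqrt d)$, we have $|H_d(b)|\le(3y)^d$.*

*(ii) If $|\sigma|\ge4\sqrt d$, then $H_d(b)\ge(\sigma/2)^d$.*

**Proof:** (i) For complex $\zeta$ we have $|1+\zeta|^2\le\exp(2\operatorname{Re}\zeta+|\zeta|^2)$. Hence
$$\Big|\prod_f(1+b^fz)\Big|\le\exp(y|z|+|z|^2/2).$$
The coefficient of $z^d$ in this product is $H_d(b)/d!$. Cauchy's estimate on the circle $|z|=d/y$ gives
$$|H_d(b)|\le d!\,(y/d)^de^{d+d/32}\le(3y)^d.$$

(ii) Since $d$ is even, we may assume $\sigma>0$. Write $c_{-f}$ for the vector $c$ with coordinate $f$ set to zero. Expanding the products gives two identities:
$$H_k(c)=H_k(c_{-f})+kc^fH_{k-1}(c_{-f}),$$
$$H_{k+1}(c)=H_1(c)H_k(c)-k\sum_f(c^f)^2H_{k-1}(c_{-f}).$$

We claim that for $1\le k\le d$, if $c$ is obtained from $b$ by zeroing at most $d-k$ coordinates, then
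$$H_k(c)\ge(\sigma/2)H_{k-1}(c)>0 .$$
Every such $c$ has $H_1(c)\ge\sigma-\sqrt d$, which proves the case $k=1$.

Assume the claim for some $k<d$, and let $c$ have at most $d-k-1$ zeroed coordinates. The claim for $k$ applies to each $c_{-f}$, so the first identity gives
$$H_k(c)\ge(\sigma/2-\sqrt d)H_{k-1}(c_{-f})\ge\sqrt d\,H_{k-1}(c_{-f})>0 .$$
The second identity and $\|c\|\le1$ now give
$$H_{k+1}(c)\ge(\sigma-\sqrt d-k/\sqrt d)H_k(c)\ge(\sigma/2)H_k(c).$$
This proves the claim. Applying it to $c=b$ for $k=1,\dots,d$ proves (ii). □

**Proof:** (Of Theorem 1) Each $\Psi^{f,k}$ is an odd function of $v^f$, so the statement about monomials follows from Lemma 4.

Let $d=2t$ and $K=\binom T2$, and note that $\tau\ge4\sqrt d$. Define
$$b_{ij}^f(v)=u_{ij}^f\,\tilde g_{ij}^f(v^f),\qquad h(v)=\frac1K\sum_{i<j}\frac{H_d(b_{ij}(v))}{(3\tau)^d}.$$
The vector $b_{ij}(v)$ has norm at most $1$, and its coordinates sum to $\tilde\sigma_{ij}(v)$. Its entries are at most $1/\Delta_{ij}\le1/\sqrt d$ in absolute value. So Lemma 7 applies to it.

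(a) By Lemma 6, $h$ is a linear combination of monomials. The absolute values of its coefficients sum to at most
$$\max_{i<j}\frac{(\sum_f|u_{ij}^f|)^d}{(3\tau)^d}\le \frac{n^t}{288}.$$
If $|\tilde\sigma_{ij}|\le\tau$, then $|H_d(b_{ij})|\le(3\tau)^d$ by Lemma 7(i). Otherwise $H_d(b_{ij})>0$ by Lemma 7(ii). So each of the $K$ terms averaged in $h$ is at least $-1$.

(b) For $y\ge\tau$ we have $(y/\tau)^d\le e^{d(y-\tau)/\tau}\le e^{\tau(y-\tau)}$. By Lemma 7(i), for every $v$,
$$H_d(b_{ij}(v))/(3\tau)^d\le1+e^{\tau|\tilde\sigma_{ij}(v)|-\tau^2}.$$
Condition on $\Psi$ and on the common value of $I=J$. By Lemma 4, the exponential has mean at most $2e^{-\tau^2/2}\le2e^{-16}\delta$. Averaging over $i<j$ proves (b).

(c) Suppose $\{I,J\}=\{i,j\}$ with $i<j$. Then $\beta^2\Delta_{ij}\ge40T^{1/t}\tau\omega$ and $1\le\omega\le\sqrt n$. Consider the conditions
$$|\sigma_{ij}(V)|\ge\beta^2\Delta_{ij}/4,\qquad|\sigma_{ij}(V)-\tilde\sigma_{ij}(V)|\le1 .$$
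If both hold, then $|\tilde\sigma_{ij}(V)|\ge8T^{1/t}\tau\omega$. We apply Lemma 7(ii) to this term of $h$, and the bound $-1$ to the others:
$$h(V)\ge\frac{T^2}K\Big(\frac{4\omega}3\Big)^d-1\ge\frac{32}9\omega-1\ge2\omega .$$

Given $I$ and $J$, Lemma 5 shows that the first condition fails with probability at most $2e^{-12\tau^2\omega^2}$. Since $2\omega e^{-12\tau^2\omega^2}\le2e^{-12\tau^2}$, such failures contribute at most $\delta/100$ to (c).

By Lemma 6, Markov's inequality and a union bound over $i<j$, the second condition fails with total probability at most $K\sqrt n/q$. This contributes at most $Kn/q\le\delta/100$.

Under (2′) with unit costs, the only change is the additional $3\eta$ from Lemma 5. □

## 5 Applications: Learning Mixtures

Section 5.1 turns Theorem 1 into the pair test. Section 5.2 uses the test to learn the medians.

### 5.1 Clustering Using a Linear Program

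> **PAIR-LP**$(X,Y)$
>
> 1. Build $\Psi$ from $q$ fresh random pairs. Let $\gamma=\delta n^{-t}$ and $s=\lceil6t\gamma^{-2}\log(nq)\rceil$.
> 2. Draw $s-1$ more random pairs, and insert $(X,Y)$ among them at a uniformly random position $L$. Let $V_1,\dots,V_s$ be the differences of the pairs in this list.
> 3. Without using $L$, find $W\in[0,1]^s$ that maximizes $\sum_lW_l$ subject to $|\sum_lW_lM(V_l)|\le\gamma s$ for every monomial $M$.
> 4. Answer "same source" if $W_L\ge\frac12$, and "different sources" otherwise.

Figure 1: Algorithm Using a Linear Program

**Proof:** (Of Theorem 2) The program is feasible, since $W=0$ is allowed. It has $s$ variables, there are at most $(nq)^{2t}$ monomials, and the coefficients lie in $\{-1,0,1\}$. This gives the running time. The separation condition implies $T^{2/t}\le n$, so $q=O(n^{t+1}/\delta)$, and the sample bound follows.

Let $W^*_l=1$ if the $l$-th pair has a single source, and $W_l^*=0$ otherwise. Given $\Psi$, the variables $W_l^*M(V_l)$ are independent, lie in $[-1,1]$, and have mean zero by Theorem 1. By Hoeffding's inequality, $W^*$ is infeasible with probability at most
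$$2(nq)^{2t}e^{-\gamma^2s/2}\le2/q\le\delta/(25n).$$

Suppose $W^*$ is feasible. Write $h_l=h(V_l)$, and let $\omega_l$ be the cost of the $l$-th pair. Optimality gives $\sum_l(W_l-W_l^*)\ge0$. Feasibility of both vectors and Theorem 1(a) give $\sum_l(W_l-W_l^*)h_l\le2\gamma s\,n^t/200$. Hence
$$\sum_l(W_l-W_l^*)(h_l-\tfrac32)\le\delta s/100. \tag{A}$$

Define $e_l=(h_l-1)_+$ if $W_l^*=1$, and $e_l=3\omega_l\mathbf 1\{h_l<2\omega_l\}$ otherwise. We claim that
$$(W_l-W_l^*)(h_l-\tfrac32)\ge\tfrac12\omega_l|W_l-W_l^*|-e_l. \tag{B}$$
There are three cases.

- If $W_l^*=1$, then $\omega_l=1$, and the left side is $\frac12(1-W_l)-(1-W_l)(h_l-1)\ge\frac12(1-W_l)-e_l$.
- If $W_l^*=0$ and $h_l\ge2\omega_l$, it is at least $W_l(2\omega_l-\frac32)\ge\frac12\omega_lW_l$.
- If $W_l^*=0$ and $h_l<2\omega_l$, then since $h_l\ge-1$, it is at least $-\frac52W_l\ge\frac12\omega_lW_l-3\omega_l$.

Combining (A) and (B),
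$$\frac1s\sum_l\omega_l|W_l-W_l^*|\le\frac\delta{50}+\frac2s\sum_le_l .$$
When $W^*$ is infeasible, the left side is still at most $\sqrt n$. By Theorem 1(b) and (c), $\mathbf Ee_l\le7\delta/100$. So the left side has expectation at most $\delta/50+14\delta/100+\delta/25=\delta/5$.

The $s$ labeled pairs are i.i.d., so the list, and hence $W$, is independent of $L$. A wrong answer forces $|W_L-W_L^*|\ge\frac12$. Therefore
$$\mathbf E[\omega_L\mathbf 1\{\text{error}\}]\le2\,\mathbf E\Big[\frac1s\sum_l\omega_l|W_l-W_l^*|\Big]\le\delta .$$
Under (2′) with unit costs, the bound on $\mathbf Ee_l$ grows by $9\eta$, and the final bound grows by $36\eta$. □

### 5.2 Clustering Using Estimated Medians

Here all radii equal $R$. Let $g(y)=\psi(y/2R)$, applied to vectors coordinatewise. Since $g$ is bounded by $1$ and is $\frac1{2R}$-Lipschitz, for every $x$,
$$\|g(m_i-m_j)\|=\Delta_{ij},\qquad\|g(x-m_i)-g(x-m_j)\|\le2\Delta_{ij}. \tag{C}$$

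Set
$$\theta=\frac{\beta w\epsilon}{200},\qquad N_0=\Big\lceil\frac{\log(100T)}w\Big\rceil,\qquad N=\Big\lceil\frac{100n^2}{\theta^2}\Big\rceil,\qquad\kappa=\frac{\beta w\epsilon}t\le\frac12 .$$
We run PAIR-LP with error parameter $\delta_0=\kappa^c$, and in this section $\Delta_*$ is computed with $\delta_0$. Since $T\le1/w$, we have $N_0=O(\kappa^{-2})$, $1/\theta=O(\kappa^{-1})$ and $\Delta_*=O(\sqrt c\,\kappa^{-4})$. We can therefore fix an absolute constant $c$ such that
$$N_0^2\Delta_*\delta_0\le\theta^2/100. \tag{D}$$
For $c_1$ large enough, the hypothesis of Theorem 3 then gives $\Delta_{ij}\ge\Delta_*$.

> **LP-MEDIANS**
>
> 1. Draw $N_0$ samples, called anchors, and $N$ further samples $y_1,\dots,y_N$. Run PAIR-LP on every pair of anchors, and on every anchor with every $y_l$.
> 2. Scan the anchors, keeping each one that is declared different from all those kept so far. For the $i$-th kept anchor, let $\hat C_i$ be the set of $l$ for which $y_l$ is declared to share its source.
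> 3. For each $i$ and $f$, let $\hat m_i^f$ be a root of $z\mapsto\sum_{l\in\hat C_i}g(y_l^f-z)$.
> 4. Repeat Steps 1–3 independently $O(\log(2/\delta))$ times. Among the resulting lists, output one that has $T$ points and is within Hausdorff distance $2\epsilon R/3$ of more than half of the lists.
> 5. Assign a new point $x$ to the index $i$, if there is one, such that for all $j\ne i$,
> $$F_{ij}(x)=\big\langle g(\hat m_i-\hat m_j),\ g(x-\hat m_i)+g(x-\hat m_j)\big\rangle>0 .$$

Figure 2: Algorithm Using Estimated Medians

A misplaced sample from a distant component biases Step 3 more than one from a nearby component. The costs in Theorem 2 compensate for this, and keep the dimension out of the separation.

**Lemma 8** *With probability at least $0.9$, one run of Steps 1–3 returns $T$ points with $\|\hat m_i-m_i\|\le\epsilon R/3$ for all $i$, up to relabeling.*

**Proof:** Let $J_l$ be the source of $y_l$, let $C_i=\{l:J_l=i\}$, and let $\zeta_l=g(y_l-m_{J_l})$. By Lemma 4, given the sources, the independent vectors $\zeta_l$ have mean zero and uncorrelated coordinates. Each of the following events fails with probability at most $0.01$.

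1. Every component supplies an anchor. This follows from the choice of $N_0$.
2. All tests between anchors are correct. This follows from Theorem 2 and (D).
3. The sum of $\Delta_*\omega$ over all wrongly answered anchor–sample pairs is at most $\theta^2N$. Its mean is at most $N_0N\Delta_*\delta_0$ by Theorem 2, so this follows from (D).
4. For all $i$, $\|\sum_{l\in C_i}\zeta_l\|\le\theta N$. Indeed, the squares of these norms have total mean at most $nN$.
5. The matrix $\sum_l\zeta_l\zeta_l^{\top}$ has operator norm at most $2N$. Indeed, its diagonal entries are at most $N$, and its off-diagonal part has expected squared Frobenius norm at most $n^2N$.
6. For all $i$ and $f$, at least $\beta wN/2$ indices $l\in C_i$ have $|y_l^f-m_i^f|\le R$. By a Chernoff bound, this fails with probability at most $nTe^{-\beta wN/8}$.

Assume all six hold. Then exactly one anchor is kept from each component, and we label it by that component. Fix $i$. By event 3,
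$$|\hat C_i\,\triangle\, C_i|\le\theta^2N,\qquad\sum_{l\in\hat C_i\setminus C_i}\Delta_{iJ_l}\le\theta^2N .$$
Let $G=\sum_{l\in\hat C_i}g(y_l-m_i)$. Then
$$G=\sum_{l\in C_i}\zeta_l+\sum_{l\in\hat C_i\triangle C_i}\pm\zeta_l+\sum_{l\in\hat C_i\setminus C_i}\big(g(y_l-m_i)-g(y_l-m_{J_l})\big).$$
Bounding the three sums by event 4, event 5 and (C) respectively,
$$\|G\|\le\theta N+\sqrt{2N\cdot\theta^2N}+2\theta^2N\le3\theta N .$$

The function in Step 3 is continuous and nonincreasing, and equals $G^f$ at $m_i^f$. By event 6, at least $\beta wN/2-\theta^2N\ge\beta wN/4$ of its terms have slope $-1/(2R)$ throughout $[m_i^f-R,m_i^f+R]$. On this interval it therefore decreases at rate at least $\beta wN/(8R)=25\theta N/(\epsilon R)$. Since $|G^f|\le3\theta N$, its root is unique and satisfies
$$|\hat m_i^f-m_i^f|\le\frac{\epsilon R\,|G^f|}{25\theta N}.$$
Summing the squares over $f$ gives $\|\hat m_i-m_i\|\le3\epsilon R/25$. □

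**Proof:** (Of Theorem 3) The running time follows from Theorem 2, since $T\le1/w$ and $t\le\Delta_*^2\le n$.

By Lemma 8 and a Chernoff bound, with probability $1-\delta$ more than half of the lists are accurate to $\epsilon R/3$. Each of these qualifies in Step 4. Any list that qualifies is within $2\epsilon R/3$ of one of them, and hence within $\epsilon R$ of the true list. Distinct medians are at distance at least $2R\Delta_{ij}>4R$, so the $T$ output points correspond one-to-one to the medians.

Now let $x\sim D_i$ be a fresh sample. Since $F_{ji}=-F_{ij}$, at most one index qualifies in Step 5. It therefore suffices to bound $\Pr[F_{ij}(x)\le0]$ for each $j\ne i$. Write $\Delta=\Delta_{ij}$ and
$$a=g(m_i-m_j),\qquad\hat a=g(\hat m_i-\hat m_j),\qquad z=g(x-m_j)-g(x-m_i).$$
Then $\|\hat a-a\|\le1$, $\|\hat a\|\le2\Delta$ and, by (C), $\|z\|\le2\Delta$. Replacing the estimates by the true medians in the second argument of $F_{ij}$ moves that argument by at most $1$. Hence
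$$F_{ij}(x)\ge2\langle\hat a,g(x-m_i)\rangle+\langle a,z\rangle-4\Delta .$$

By Lemma 4, the first term is below $-\beta\Delta^2/8$ with probability at most $\exp(-\beta^2\Delta^2/2048)$.

For the second term, monotonicity of $g$ gives $a^fz^f\ge0$ for all $f$. When $|x^f-m_i^f|\le R$, we also have $|z^f|\ge\min(|m_i^f-m_j^f|,R)/(2R)\ge|a^f|/2$. So
$$\langle a,z\rangle\ge\frac12\sum_f(a^f)^2\,\mathbf 1\{|x^f-m_i^f|\le R\}.$$
Each indicator has conditional mean at least $\beta$, and $\sum_f(a^f)^4\le\Delta^2$. By Azuma–Hoeffding, the right side is below $\beta\Delta^2/4$ with probability at most $\exp(-\beta^2\Delta^2/2)$.

Outside these two events, $F_{ij}(x)\ge\beta\Delta^2/8-4\Delta>0$, because $\beta\Delta\ge40$. A union bound over $j$ completes the proof. □
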